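# The Complexity of the Regularization Path in Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task feature learning, one regularization parameter decides how many shared features are learned. We determine how often this number can change as the parameter varies, for the square loss. Consider $n\ge 32$ tasks with $n$ examples each in $n$ dimensions, and let $3\le r\le n$. We show that the largest number of changes among solutions with at most $r$ features is $2^{\Theta(rn)}$, once a null set of data is excluded. The lower bound holds on an open set of data. In particular, the method can alternate between two and three features exponentially often, and the whole path can have $2^{\Theta(n^2)}$ changes, whereas a Lasso path in $n$ variables has at most $3^n$ pieces. We then show that the path is typically short. After a Gaussian perturbation of any bounded data set, the number of changes is, with high probability, polynomial in the size of the data and the inverse noise level. This holds for any number of examples per task.

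## 1 Introduction

A sparsity-inducing penalty replaces the choice of a model size by the choice of one real parameter. Argyriou, Evgeniou and Pontil [3] used this idea to learn features shared by several tasks. Their convex problem does not take the number of features as an input. They argue, by analogy with the Lasso and from experiments, that this number is typically non-increasing in the regularization parameter $\gamma$.

For the Lasso, the dependence on the parameter is well understood. Each sign pattern occurs on at most one interval. A path in $n$ variables therefore has at most $(2n+1)^r$ pieces with $r$ or fewer active variables, and Mairal and Yu [13] showed that the worst-case total is $(3^n+1)/2$. Li and Singer [12] proved a polynomial bound after random perturbation of the data. These results rely on the path being piecewise linear. When features are learned, they rotate continuously with $\gamma$, and there is no finite list of patterns to count.

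In this paper, we settle both the worst-case and the smoothed question for feature learning with the square loss. We define the problem in Section 2. In Section 3 we construct, for $n\ge32$ and $3\le r\le n$, data with $n$ tasks in $n$ dimensions on which the number of features changes $2^{\Omega(rn)}$ times for $\gamma\in[1/2,2]$, while staying at most $r$ there. The exponent has the order of the number of parameters of a rank $r$ matrix. The idea is that the rank constraint can carry out a constant fraction of $rn$ successive squarings, each of which doubles the number of oscillations. The same construction shows that one path can shatter $\Omega(rn)$ test examples, and that a parametric semidefinite program of order $O(n)$ can have $2^{\Omega(n^2)}$ breakpoints.

In Section 4 we prove a matching upper bound for almost all data, and a polynomial bound for bounded data perturbed by Gaussian noise. In Section 5 we discuss related work and the limits of these results.

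## 2 The number of learned features

We first fix notation. There are $T$ tasks. Task $t$ has $m$ examples, whose inputs are the rows of $X_t\in\mathbb R^{m\times d}$ and whose outputs form $y_t\in\mathbb R^m$. A data set $(X,y)$ is a point of $\mathbb R^p$, where $p=mT(d+1)$. For a $d\times T$ matrix $W$ with columns $w_t$, we let $\mathcal XW=(X_tw_t)_t$. The adjoint $\mathcal X^*\theta$ is the matrix with columns $X_t^\top\theta_t$.

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The $k$-th singular value is $\sigma_k$, taken to be zero beyond the size of the matrix. We obtain $\Pi(W)$ from $W$ by replacing every nonzero singular value by one. The matrices of a given rank form a manifold, whose normal space at $W$ is
$$\mathcal N_W=\{Q: W^\top Q=0,\ QW^\top=0\}.$$
We denote the tangent space by $\mathcal T_W$. On this manifold the trace norm is smooth, with gradient $\Pi(W)$. Its subgradients at $W$ are the matrices $\Pi(W)+Q$ with $Q\in\mathcal N_W$ and $\|Q\|\le1$.

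### 2.1 Problem formulation

By Theorems 3.1 and 4.1 of [3], multi-task feature learning with the square loss is the problem
$$\min\left\{\|y-\mathcal XW\|^2+\gamma\|W\|_*^2 : W\in\mathbb R^{d\times T}\right\},\tag{2.1}$$
and the number of learned features is the rank of $W$. We assume that $\mathcal X^*y\neq0$, since otherwise the solution is zero. Then $W$ is a minimizer if and only if, with $\lambda=\gamma\|W\|_*$,
$$y=\mathcal XW+\lambda\theta,\qquad Z:=\mathcal X^*\theta=\Pi(W)+Q,\qquad Q\in\mathcal N_W,\quad\|Q\|\le1.\tag{2.2}$$

By strict convexity of the square, all minimizers share $\mathcal XW$ and $\|W\|_*$. Minimizers are locally bounded, and their limits are minimizers. Hence $\lambda$, $\theta$ and $Z$ are continuous functions of the data and $\gamma$. We shall use two consequences.

- If $\sigma_{k+1}(Z)<1$, then every minimizer has rank at most $k$.
- The conditions "$\sigma_{k+1}(Z)<1$" and "every minimizer has rank at least $k$" are open in $(X,y,\gamma)$.

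For a given $\lambda>0$, (2.2) also characterizes the minimizers of $\frac12\|y-\mathcal XW\|^2+\lambda\|W\|_*$. Their norm is continuous and non-increasing in $\lambda$, and vanishes exactly when $\lambda\ge\|\mathcal X^*y\|$. Thus $\gamma\mapsto\lambda$ is an increasing bijection from $(0,\infty)$ to $(0,\|\mathcal X^*y\|)$, and we may use either parameter.

We let $R$ be the largest rank of a minimizer. It is a semialgebraic function of the parameter, so it is piecewise constant with finitely many pieces. A *change* is a parameter value at which the two one-sided limits of $R$ differ. Its *level* is the smaller of these limits.

## 3 Exponentially many changes

Our first main result is the following.

**Theorem 3.1.** *Let $n\ge32$ and $3\le r\le n$. There are an integer $\rho<r$ and a nonempty open set of data sets with $d=T=m=n$ for which:*

1. *for every $\gamma\in[1/2,2]$, every minimizer of (2.1) has rank $\rho$ or $\rho+1$;*
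2. *there are at least $2^{rn/2048}$ changes in $[1/2,2]$.*

*For $r=3$ we have $\rho=2$.*

Throughout this section we set
$$q=\max\{1,\lfloor r/16\rfloor\},\qquad L=\lfloor n/(16q)\rfloor,\qquad \rho=5q-3,\qquad J=Lq^2 .$$
Then $\rho<r$, $J\ge2$ and $J\ge rn/1024$.

We need two lemmas. The first encodes $J$ squarings in linear equations, each of which concerns a single task.

**Lemma 3.2.** *There are affine spaces $\mathcal A_\delta$, $\delta\in\mathbb R$, of matrices with at most $11Lq$ rows and fewer than $16Lq$ columns, with a common direction space $\mathcal L$. They are defined by independent equations, each involving one column, and have the following properties.*

*(a) Every matrix in $\mathcal A_\delta$ has rank at least $\rho$. Those of rank $\rho$ are the matrices*
$$W(\xi)=\begin{pmatrix}V(\xi)\\U(\xi)V(\xi)\end{pmatrix},$$
*where $U$ is linear, $V$ is affine with $\rho$ rows, and $\xi\in\mathbb R^{J+1}$ solves*
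$$\xi_{k+1}=\xi_k^2-2\delta^{2^k}+\phi_k(\xi),\qquad k=1,\dots,J.\tag{3.1}$$
*Here $\phi_k$ is a sum of products $\xi_l\xi_{l'}$ with $l'>k$.*

*(b) Each $\xi_k$ is an entry of $U(\xi)$ and of $W(\xi)$. One row of $W(\xi)$, the output row, vanishes if and only if $\xi_{J+1}=0$.*

*(c) The matrix $W_0=W(0)$ is orthogonal to $\mathcal L$, and $V(0)V(0)^\top=\mu^2I$ for some $\mu>0$.*

*(d) The sum $\mathcal L+\mathcal T_{W_0}$ is the whole space.*

**Proof.** List the triples $(b,c,s)$, with $1\le b\le L$ and $0\le c,s<q$, in lexicographic order. If $(b,c,s)$ is the $k$-th triple, write $\xi_{bcs}=\xi_k$ and $\xi^+_{bcs}=\xi_{k+1}$. Number the pairs $(b,c)$ in the same order by $\beta=1,\dots,Lq$, and put $j(c,s)=2q-1+2s+c$.

*The matrix $U$.* We identify a row of length $\rho$ with a polynomial in $x$ of degree less than $\rho$. The rows of $U(\xi)$ are
$$f_\beta=\sum_s\xi_{bcs}x^{2s},\qquad f_\beta^+=\sum_s\xi^+_{bcs}x^{2s},\qquad f'_\beta=x^{2q-1+c}f_\beta,$$
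$$g_{bi}=\sum_{s+c=i}\xi_{bcs}x^{j(c,s)}\quad(0\le i\le 2q-2),$$
and the constants $e_\beta=\xi_{(\beta-1)q+1}$ for $1\le\beta\le Lq+1$. The last of these equals $\xi_{J+1}$ and gives the output row.

A matrix has the form $U(\xi)$ exactly when three conditions hold:

- the coefficients not displayed above vanish;
- the coefficients of $x^{j(c,s)}$ in $g_{b,s+c}$ and $f'_\beta$ agree;
- $f'_\beta=x^{2q-1+c}f_\beta$ and $x^2f^+_\beta+e_\beta=f_\beta+x^{2q}e_{\beta+1}$.

Each equation of the first two kinds concerns one column of $U$. The identities of the third kind then have degree at most $\rho$, so it suffices to impose them at $x=1,\dots,\rho+1$. Thus the space $\{U(\xi)\}$ is defined by equations $\langle\ell,Uv\rangle=0$, where $v$ is one of the $\rho$ standard basis vectors or one of the $\rho+1$ vectors $(1,x,\dots,x^{\rho-1})$. We retain a maximal independent subset of these equations.

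*The tasks.* A column $w$ has upper coordinates $w[j]$, $0\le j<\rho$, and lower coordinates named after the rows of $U$.

For each of the $2\rho+1$ vectors $v$ above we create a *fixed task*. Its upper part is prescribed to be $v$. Its lower part is required to be orthogonal to the vectors $\ell$ retained for $v$.

For each $(b,s)$ we create a *product task*. We prescribe $w[2s]=1$, and set to zero every other upper coordinate which is not of the form $j(c,s)$. For each $c$, with $k$ the index of $(b,c,s)$, we require
$$w[j(c,s)]=w[f_\beta],\qquad w[f^+_\beta]=w[g_{b,s+c}]-2\delta^{2^k}.\tag{3.2}$$

Let $V'$ contain the upper parts defined so far, with the unprescribed entries set to zero. Choose $\mu>\|V'\|$, and add $\rho$ tasks whose upper parts are prescribed to be the columns of $(\mu^2I-V'V'^\top)^{1/2}$. In total there are $\rho+6Lq-L+1$ rows and $3\rho+1+Lq$ columns.

*Verification.* The upper block $V$ contains the identity matrix. So the rank is at least $\rho$, with equality exactly when the lower block is $UV$ for some $U$. The fixed tasks then force $U=U(\xi)$.

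The polynomials $f_\beta$ and $f_\beta^+$ have degree at most $2q-2$, while $j(c,s)\ge2q-1$. Hence, in task $(b,s)$, we have $w[f_\beta]=\xi_k$ and $w[f^+_\beta]=\xi_{k+1}$. The first equation in (3.2) determines $V(\xi)$, and
$$w[g_{b,s+c}]=\sum\xi_{bc's}\,\xi_{bc''s''}.$$
The sum runs over the indices with $s''+c''=s+c$ and $2s''+c''=2s+c'$. These relations give $c'+c''=2c$. The term with $c'=c$ is $\xi_k^2$. In every other term one of $c',c''$ exceeds $c$, so one factor has index greater than $k$. This proves (a), and (b) follows because $V$ contains the identity.

Every nonzero entry of $W_0$ is prescribed, which gives (c).

For (d) and the independence of the equations, we show that their differentials in the coordinates $(U,V)$ are independent at $W_0$. The prescribed entries give distinct coordinates of $V$. The remaining equations of the fixed tasks give independent functionals of $U$, which restrict it to the space $\{U(\xi)\}$. On that space, the second equations in (3.2) have differentials $d\xi_2,\dots,d\xi_{J+1}$. Each of the first equations in (3.2) involves its own unprescribed coordinate of $V$. $\square$

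By the implicit function theorem,  near $W_0$ the rank $\rho$ matrices in $\mathcal A_\delta$ form a smooth curve $W(\tau,\delta)$, parametrized by $\tau=\xi_1$. It depends smoothly on $\delta^2$. Let $E$ be the matrix unit which reads off the entry $\xi_1$.

Substitute $\xi_k=\delta^{2^{k-1}}u_k$ in (3.1). Every product in $\phi_k$ carries a factor $\delta^{2^k+1}$, so
$$u_{k+1}=u_k^2-2+\delta\cdot(\text{a polynomial in }u,\delta).$$
At $\delta=0$ this system is triangular, and it is solved by $u_k=2\cos(2^{k-1}\omega)$. We apply the implicit function theorem to the rescaled system and use the local uniqueness of the curve. This gives
$$u_1=2\cos\omega\in[1,2]\quad\Longrightarrow\quad u_k\to2\cos(2^{k-1}\omega)\quad\text{as }\delta\to0.\tag{3.3}$$
The convergence is uniform, and so is that of the derivatives in $u_1$.

The second lemma shows that the trace norm selects this curve.

**Lemma 3.3.** *There is $\alpha>0$ such that, for all small $\delta>0$ and all $\gamma\in[1/2,2]$, the problem*
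$$\min\left\{\alpha(\langle E,W\rangle-3\delta)^2+\gamma\|W\|_*^2: W\in\mathcal A_\delta\right\}\tag{3.4}$$
*has the unique solution $W_\gamma=W(\tau_\gamma,\delta)$, where $\tau_\gamma=3\delta/(1+\gamma)+O(\delta^2)$. Exactly one subgradient $Z_\gamma$ at $W_\gamma$ satisfies*
$$\alpha(\langle E,W_\gamma\rangle-3\delta)E+\gamma\|W_\gamma\|_*Z_\gamma\in\mathcal L^\perp,\tag{3.5}$$
*and $\sigma_{\rho+1}(Z_\gamma)<1$.*

**Proof.** Write $V_0=V(0)$. We pair $W(\tau,0)$ with the matrix
$$\mu^{-1}\begin{pmatrix}I\\U\end{pmatrix}(I+U^\top U)^{-1/2}V_0,$$
whose operator norm is one. By Lemma 3.2(c), $\operatorname{trace}(VV_0^\top)=\rho\mu^2=\mu\|W_0\|_*$. Therefore
$$\|W(\tau,0)\|_*\ge\mu^{-1}\operatorname{trace}\big((I+U^\top U)^{1/2}VV_0^\top\big)=\|W_0\|_*+\tfrac\mu2\|U\|_F^2+O(\tau^3).$$
Since $\|U\|_F\ge|\tau|$, there is $\alpha>0$ such that
$$\partial_\tau\|W(\tau,\delta)\|_*^2=2\alpha\tau+O(\tau^2+\delta^2).$$
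With this $\alpha$, the implicit function theorem gives a stationary point $\tau_\gamma$ of the objective along the curve, of the stated form.

Put $W=W_\gamma$. Property (d) persists near $W_0$. So the tangent line of the curve is $\mathcal L\cap\mathcal T_W$, and its orthogonal complement is the direct sum $\mathcal L^\perp\oplus\mathcal N_W$. By stationarity, there is a unique $Q\in\mathcal N_W$ for which $Z_\gamma=\Pi(W)+Q$ satisfies (3.5).

This $Q$ is continuous in $(\gamma,\delta)$. It vanishes at $\delta=0$, because $\Pi(W_0)=W_0/\mu\in\mathcal L^\perp$. Thus $\|Q\|<1$ for small $\delta$, and $W$ solves the convex problem (3.4).

Any other solution $W'$ has the same trace norm and the same inner product with $E$. Then (3.5) gives $\langle Z_\gamma,W'\rangle=\|W'\|_*$. As $\|Q\|<1$, the range of $W'$ lies in that of $W$. Hence $W'-W$ lies on the tangent line and is orthogonal to $E$, so it is zero. $\square$

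**Proof of Theorem 3.1.** For $0\le i\le\lfloor2^J/3\rfloor$, define the increasing sequence $\gamma_i\in[1/2,2]$ by
$$3/(1+\gamma_i)=2\cos(i\pi/2^J).$$
Fix a small $\delta>0$. By (3.3), $\xi_{J+1}$ has sign $(-1)^i$ at $W_{\gamma_i}$. So it vanishes at some $\tau'_i$ strictly between $\tau_{\gamma_{i-1}}$ and $\tau_{\gamma_i}$.

*The data.* We turn each equation $\langle x,w_t\rangle=c$ defining $\mathcal A_\delta$ into an example $(Mx,Mc)$ of task $t$. One further example produces the first term of (3.4).

We also add a *probe task* with the single example $(e/\varepsilon,\,3\varepsilon\|W_0\|_*)$, where $e$ is the unit vector of the output row. We write a minimizer of (2.1) as $[W,w]$, and the subgradient in (2.2) as $[Z,z]$, with the probe in the last column. Then $(W,Z)$ satisfies (3.5), with $\|[W,w]\|_*$ as the norm, and $z$ is a multiple of $e$.

*Passing to the limit.* Let $\varepsilon\to0$ and $M\to\infty$, and let the regularization parameter converge to some $\gamma\in[1/2,2]$. The probe's loss at $w=0$ tends to zero. So minimizers stay bounded, and every limit point has $W\in\mathcal A_\delta$ and value at most that of (3.4).

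Appending a nonzero column strictly increases the trace norm. Lemma 3.3 therefore gives $[W,w]\to[W_\gamma,0]$. Every limit point of $[Z,z]$ is a subgradient at this matrix. Hence $Z\to Z_\gamma$, and every limit point of $z$ is orthogonal to the range of $W_\gamma$. At $\gamma=\gamma_i$ the output row is nonzero, so $z\to0$.

We also have $\sigma_{\rho+2}([Z,z])\le\sigma_{\rho+1}(Z)$. By compactness of $[1/2,2]$, for all sufficiently small $\varepsilon$ and $1/M$:

- (i) throughout $[1/2,2]$, minimizers have rank at least $\rho$, and $\sigma_{\rho+2}([Z,z])<1$;
- (ii) at each $\gamma_i$, we have $\sigma_{\rho+1}([Z,z])<1$.

Moreover, the fitted value $\langle E,W\rangle$ is continuous in $\gamma$. It therefore equals $\tau_i'$ at some $\gamma'_i\in(\gamma_{i-1},\gamma_i)$.

*The additional feature.* We now fix $\varepsilon$, and claim that for large $M$:

- (iii) at each $\gamma'_i$, every minimizer has rank at least $\rho+1$.

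Otherwise, along a sequence $M\to\infty$, minimizers converge to a matrix $[W,w]$ of rank at most $\rho$. Here $W\in\mathcal A_\delta$ is close to $W_0$ and $\langle E,W\rangle=\tau'_i$. Thus $W=W(\tau'_i,\delta)$, which has rank $\rho$ and a zero output row.

It follows that $w$ lies in the range of $W$, so $\langle e,w\rangle=0$. The last column of (2.2) then gives, in the limit,
$$3\|W_0\|_*=\lambda\|z\|\le\lambda\le2\|[W,w]\|_* .$$
This is impossible, because $[W,w]$ is close to $[W_0,0]$.

*Counting.* By (i)–(iii), there are at least
$$2\lfloor2^J/3\rfloor\ge2^{J-1}\ge2^{rn/2048}$$
changes. We have used at most $11Lq$ dimensions, $16Lq$ tasks and $11Lq+1$ examples per task. Padding with zeros gives $d=T=m=n$. Finally, (i)–(iii) are open conditions on the data, by Section 2.1 and compactness. $\square$

We close this section with two consequences. The first concerns model selection.

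**Corollary 3.4.** *The data in Theorem 3.1 can be chosen so that the path shatters at least $rn/2048$ test examples $(t,x)$. That is, the predictions $\langle w_t,x\rangle$ take every sign pattern as $\gamma$ ranges over $[1/2,2]$.*

**Proof.** The entries $\xi_3,\dots,\xi_{J+1}$ of $W$ are predictions at standard basis vectors. As $\omega$ ranges over $(0,\pi/4)$, the numbers $\cos(2^{k-1}\omega)$, $3\le k\le J+1$, take all $2^{J-1}$ strict sign patterns. Choose one $\omega$ for each pattern, and apply (3.3) and the convergence established above. $\square$

For comparison, the class of all rank $r$ multi-task linear classifiers with $d=T=n$ has VC dimension $O(rn)$ [1]. Up to a constant factor, one regularization path can be as rich as this entire class.

**Corollary 3.5.** *There are semidefinite programs of order at most $2n$, with right-hand side affine in one parameter, whose optimal value is non-differentiable at $2^{\Omega(n^2)}$ parameter values.*

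**Proof.** Take $r=n$, and let $E'$ read off the entry $\xi_{J+1}$. The function
$$\psi(\tau)=\min\{\|W\|_*:W\in\mathcal A_\delta,\ \langle E',W\rangle=0,\ \langle E,W\rangle=\tau\}$$
is the value of such a program.

At $W=W(\tau'_i,\delta)$, Lemma 3.3 gives a subgradient $Z$ with $\sigma_{\rho+1}(Z)<1$ and a number $a$ with $Z-aE\in\mathcal L^\perp$. By (3.3) the zero $\tau'_i$ is simple, so $E'$ is not orthogonal to the tangent line. Hence $E-Q'\in\mathcal L^\perp+\mathbb RE'$ for some $Q'\in\mathcal N_W$.

For small $|\eta|$, the matrix $Z+\eta Q'$ is still a subgradient at $W$. Therefore $a+\eta$ is a subgradient of $\psi$ at $\tau'_i$. $\square$

## 4 Upper bounds

The next two theorems show that the exponent in Theorem 3.1 has the right order, and that noise removes the exponential behavior.

**Theorem 4.1.** *For all $d,T,m,r$ and Lebesgue-almost every data set, there are at most $9^{r(d+T)+d+2}$ changes of level at most $r$.*

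**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $(\bar X,\bar y)$ have entries in $[-1,1]$. Obtain $(X,y)$ by adding independent $N(0,\nu^2)$ noise to each entry, where $0<\nu\le1$. Then, for $0<\eta<1$, with probability at least $1-\eta$ the number of changes over all $\gamma>0$ is at most*
$$\left(\frac{p}{\nu\eta}\right)^C,\qquad p=mT(d+1).$$

In this section we use the parameter $\lambda$. We call $(W,Z)$ *degenerate* if $Z=\Pi(W)+Q$, where $Q\in\mathcal N_W$ has $1$ as a singular value. We do not require $\|Q\|\le1$.

Consider a change of level $k$. Taking a limit from the side of higher rank gives $\sigma_{k+1}(Z)=1$. Taking a limit from the other side gives a minimizer $W$ of rank at most $k$. So this pair $(W,Z)$ is degenerate.

A pair with $\operatorname{rank}W\le r$ is degenerate if and only if there are $A\in\mathbb R^{d\times r}$, $B\in\mathbb R^{T\times r}$ and $u\in\mathbb R^d$ such that $W=AB^\top$ and
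$$ZB=A,\quad Z^\top A=B,\quad A^\top u=0,\quad ZZ^\top u=u,\quad\|u\|^2=1.\tag{4.1}$$
Indeed, the first two equations imply $A^\top A=B^\top B$. For such a balanced factorization, they state that $Z-\Pi(W)\in\mathcal N_W$.

We first prove two lemmas. One says that near-degeneracy is unlikely at a given $\lambda$. The other says that $Z$ moves slowly.

**Lemma 4.3.**

*(a) Fix $\lambda\ge0$. The data for which $y=\mathcal XW+\lambda\theta$, for some degenerate pair $(W,\mathcal X^*\theta)$, form a null set.*

*(b) Fix $\lambda>0$ and $0<\varepsilon<1$. In the model of Theorem 4.2,*
$$\Pr\{\sigma_{R+1}(Z)\ge1-\varepsilon\}\le36p^2\nu^{-4}\varepsilon .$$

**Proof.** Suppose that $Z=\mathcal X^*\theta$ and $Z-\Pi(W)\in\mathcal N_W$. Then $W=(WW^\top)^{1/2}Z$. So $\theta_t=0$ implies $w_t=0$ and $y_t=0$, and we may discard this case.

Let $\mathcal M_k$ be the set of triples $(W,\theta,X)$ such that $\operatorname{rank}W=k$, every $\theta_t$ is nonzero, and $Q:=\mathcal X^*\theta-\Pi(W)\in\mathcal N_W$. For such $\theta$, the linear map $X\mapsto\mathcal X^*\theta$ is onto. The last condition therefore imposes $\dim\mathcal T_W$ independent equations on $X$. Hence $\mathcal M_k$ is a manifold of dimension $p$. We map it to the space of data by
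$$\pi(W,\theta,X)=(X,\ \mathcal XW+\lambda\theta).$$

With $q_t$ the columns of $Q$, write
$$X=X^0+\Delta(Q),\qquad\Delta(Q)_t=\theta_tq_t^\top/\|\theta_t\|^2 .$$
Then $(W,\theta,X^0)$ is a point of $\mathcal M_k$ with $Q=0$. This exhibits $\mathcal M_k$ as a vector bundle with fibers $\mathcal N_W$. Along a fiber, $X$ is affine in $Q$. The outputs $y$ are constant along it, because $\langle q_t,w_t\rangle=0$.

In each fiber, the degenerate points are zeros of the nonzero polynomial $\det(I-QQ^\top)$. They form a null subset of $\mathcal M_k$, and its image under the smooth map $\pi$ is null. This proves (a).

For (b), the minimizers for a data set correspond to its preimages with $\|Q\|\le1$. By Sard's theorem, almost every data set has countably many preimages. The set of minimizers is convex, so it is almost surely a single point.

Let $\varphi$ be the density of the data. By the area formula, the law of the resulting triple has density $|\det d\pi|\,(\varphi\circ\pi)$ on the part of $\bigcup_k\mathcal M_k$ where $\|Q\|\le1$. Moreover, $\sigma_{R+1}(Z)=\|Q\|$.

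We use local coordinates which are linear on the fibers. If $\mathcal N_W=\{0\}$, the event in (b) does not occur. Otherwise, write $Q=s\hat Q$ with $\|\hat Q\|=1$, and condition on $(W,\theta,X^0,\hat Q)$. The conditional density of $s\in[0,1]$ is proportional to
$$|P_0(s)|\,s^{\ell-1}\exp\!\big(-(bs-a)^2/(2\nu^2)\big).$$
Here $\ell=\dim\mathcal N_W\le p$ and $b=\|\Delta(\hat Q)\|_F$. The Jacobian $P_0$ is a polynomial of degree at most $p$, because the entries of $d\pi$ are affine in $s$. The columns of $\Pi(W)$ are orthogonal to those of $\hat Q$, so $X^0$ is orthogonal to $\Delta(\hat Q)$. Consequently $a=\langle\bar X,\Delta(\hat Q)\rangle/b$, and $a^2\le p$.

The logarithm of the exponential factor has derivative $bs(a-bs)/\nu^2\le p/(4\nu^2)$ with respect to $\log s$. After division by $s^{\lceil p/(4\nu^2)\rceil}$, this factor is non-increasing. So the density is $|P|$ times a non-increasing function, where $P$ is a polynomial of degree at most $\Lambda=3p/\nu^2$.

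Markov's inequality for polynomials states that $\max|P'|\le2\Lambda^2\max|P|$ on $[0,1]$. It implies $\int_0^1|P|\ge\max|P|/(4\Lambda^2)$. The conditional probability that $s\ge1-\varepsilon$ is therefore at most
$$\frac{\int_{1-\varepsilon}^1|P|}{\int_0^1|P|}\le4\Lambda^2\varepsilon.\qquad\square$$

Let $\sigma_{\min}$ be the smallest nonzero singular value of $\mathcal X$, and put $\kappa=\|\mathcal X\|/\sigma_{\min}$.

**Lemma 4.4.** *For all $\lambda,\lambda'>0$, we have $\|Z(\lambda')-Z(\lambda)\|\le\kappa\sqrt d\,|1-\lambda/\lambda'|$.*

**Proof.** Projecting $y$ onto the range of $\mathcal X$ does not alter $Z$. So we may assume that $\theta$ lies in this range, and then
$$\|\theta\|\le\|Z\|_F/\sigma_{\min}\le\sqrt d/\sigma_{\min}.\tag{4.2}$$
By (2.2), $\theta=\theta(\lambda)$ is the projection of $y/\lambda$ onto the convex set $\{\theta':\|\mathcal X^*\theta'\|\le1\}$. It is then also the projection of
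$$\theta+\tfrac{\lambda}{\lambda'}\left(\tfrac y\lambda-\theta\right)=\tfrac{y}{\lambda'}+\left(1-\tfrac\lambda{\lambda'}\right)\theta .$$
Projections are non-expansive, so $\|\theta(\lambda')-\theta\|\le|1-\lambda/\lambda'|\,\|\theta\|$. Applying $\mathcal X^*$ completes the proof. $\square$

**Proof of Theorem 4.1.** Put $G=\mathcal X^*(y-\mathcal X(AB^\top))$, and consider the system
$$GB=\lambda A,\quad G^\top A=\lambda B,\quad A^\top u=0,\quad GG^\top u=\lambda^2u,\quad\|u\|^2=1,\quad\lambda\zeta^2=1.$$
It has degree at most five in the $h=r(d+T)+d+2$ real unknowns $(A,B,u,\lambda,\zeta)$. By Milnor's bound [14], the solution set of such a system has at most $5\cdot9^{h-1}$ connected components.

By (4.1), every change of level at most $r$ is the $\lambda$-coordinate of a solution. Conversely, every solution gives a degenerate pair. By Lemma 4.3(a) and Fubini's theorem, for almost every data set the $\lambda$-coordinates of solutions form a null set. Hence $\lambda$ is constant on each component. $\square$

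For Theorem 4.2 we use three published facts.

- **Smallest singular values [15].** If $\bar A$ is a fixed $k\times k$ matrix and $G$ has independent standard Gaussian entries, then $\Pr\{\sigma_k(\bar A+\nu G)\le b\}\le2.35\,b\sqrt k/\nu$.
- **Quantifier elimination [6, Chapter 14].** Let a real algebraic set be defined by $p^{O(1)}$ equations of bounded degree in $p^{O(1)}$ variables. Its projection to $\mathbb R^p$ is a Boolean combination of sign conditions on $2^{p^{O(1)}}$ polynomials of degree $2^{p^{O(1)}}$.
- **Volume of tubes [5].** Let $H$ be a nonzero polynomial of degree at most $D$ on $\mathbb R^p$, and let $\varepsilon\le S/(5pD)$. The fraction of a ball of radius $S$ which lies within distance $\varepsilon$ of $\{H=0\}$ is $O(pD\varepsilon/S)$.

**Proof of Theorem 4.2.** We first count the changes in a fixed interval. We then show that, with high probability, there are none outside it.

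*A fixed interval.* Let $N$ be the number of changes in $(\lambda_0,\lambda_1)$. Let $\ell(\varepsilon)$ be the measure, with respect to $d\lambda/\lambda$, of the set of $\lambda$ in this interval at which $\sigma_{R+1}(Z)\ge1-\varepsilon$.

At a change of level $k$ we have $\sigma_{k+1}(Z)=1$, and $R=k$ on one side. By Lemma 4.4, that side contributes at least $(1-o(1))\varepsilon/(\kappa\sqrt d)$ to $\ell(\varepsilon)$ as $\varepsilon\to0$. For small $\varepsilon$, the contributions of the finitely many changes are disjoint. Thus
$$\liminf_{\varepsilon\to0}\ell(\varepsilon)/\varepsilon\ge N/(\kappa\sqrt d).$$
Fatou's lemma, Fubini's theorem and Lemma 4.3(b) give
$$\mathbb E\,[N/\kappa]\le36\,p^2\sqrt d\;\nu^{-4}\log(\lambda_1/\lambda_0).\tag{4.3}$$

*Conditioning and large $\lambda$.* Put $S=\sqrt{8p/\eta}$ and $b=\eta\nu/(10T\sqrt d)$. The expected squared norm of the data is at most $2p$. So the data have norm less than $S$, except with probability at most $\eta/4$.

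Applying [15] to a largest square submatrix of each $X_t$ gives $\sigma_{\min}\ge b$, except with probability at most $\eta/4$. When both bounds hold, $\kappa\le S/b$, and there is no change at or above $\lambda_1:=S^2$.

*Small $\lambda$.* Let $\mathcal H$ be the set of data for which some degenerate pair $(W,\mathcal X^*\theta)$ satisfies $\mathcal X^*(y-\mathcal XW)=0$. We claim that $\mathcal H$ is null.

If $m<d$, then $\mathcal X^*$ is injective for almost all data. So $y=\mathcal XW$, and Lemma 4.3(a) applies with $\lambda=0$. If $m\ge d$, then for almost all data $W$ is the unique least squares solution and has full rank. In that case $\mathcal N_W=\{0\}$, which excludes degeneracy.

By (4.1) with $r=d$, quantifier elimination applies to $\mathcal H$. Since $\mathcal H$ has empty interior, it lies in the zero set of the product $H$ of the nonzero polynomials in the resulting description. The degree of $H$ is at most $D=2^{p^{O(1)}}$.

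Suppose that a change occurs at some $\lambda\le\lambda_0$. Take its degenerate pair $(W,Z)$, and let $\theta'$ be the projection of $\theta$ onto the range of $\mathcal X$. Then $\mathcal X^*\theta'=Z$ and $(X,y-\lambda\theta')\in\mathcal H$.

If the two bounds above hold, (4.2) shows that the data lie in the ball of radius $S$, within distance $\varepsilon=\lambda_0\sqrt d/b$ of $\{H=0\}$. Their density is at most $\nu^{-p}$. For $\varepsilon\le S/(5pD)$, the probability of this event is at most
$$\nu^{-p}(2S)^p\cdot O(pD\varepsilon/S).$$
This is at most $\eta/4$ for a choice of $\lambda_0$ with $\log(1/\lambda_0)\le(p/(\nu\eta))^{O(1)}$.

Finally, $N/\kappa$ exceeds $4/\eta$ times the right side of (4.3) with probability at most $\eta/4$. Outside the four exceptional events, $N$ counts all changes and is at most $(p/(\nu\eta))^C$. $\square$

## 5 Conclusion

For the square loss and almost all data, we have determined the worst-case exponent for the number of changes in the learned feature count when $d=T=m$ and at least three features are allowed. We have also shown that Gaussian perturbation makes this number polynomial, in all dimensions.

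The closest earlier results concern piecewise linear paths. These are the exponential lower bounds for support vector machines [8] and the Lasso [13], and the smoothed bound for the Lasso [12], which uses the model of Spielman and Teng [16]. For the trace norm, earlier work studies rank consistency [4] and approximate paths [9]. Boundaries of spectrahedral shadows can have algebraic degree $2^{\Theta(n^2)}$ [7], but degree counts complex points and does not yield real changes along one path. We know of no earlier lower bound exceeding $2^{O(n)}$ for exact trace norm paths, and of no earlier smoothed bound for them.

Several ingredients have precedents.

- Arithmetic circuits were encoded in semidefinite programs in [18].
- The relation $c'+c''=2c$ in Lemma 3.2 adapts Strassen's degeneration of a matrix product into independent scalar products [17].
- The persistence of rank in Lemma 3.3 is an instance of the sensitivity theory in [11].
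- Lemma 4.3 is a quantitative form of generic strict complementarity [2].
- The projection argument in Lemma 4.4 is used in screening rules [19].
- Counting breakpoints by comparing length with slack follows Kelner and Spielman [10].

Some questions remain open. Our lower bound uses data whose entries have extremely different magnitudes, and it does not cover alternation between one and two features. Theorem 4.2 bounds the number of changes, but does not assert that the number of features is monotone in $\gamma$. We have not optimized its exponent, and we have not treated other loss functions.
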